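\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kp}{\kappa_+}
\newcommand{\km}{\kappa_-}
\newcommand{\ts}{\theta_\star}

\begin{document}

\title{A Simple Proof of Super-Convergence with a\\Large Cyclical Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oymak showed that, when the Hessian is bimodal, gradient descent with one unstably large step per period has an iteration complexity that is logarithmic in the condition number. This letter gives a simpler proof. Instead of following two coupled components of the error, we follow one component of the gradient. The large step can increase the distance to the minimizer only through this component, and the small steps shrink it until their own progress covers the increase. A single scalar recursion then gives both the linear and the nonlinear theorem. For nonlinear problems, it also removes a factor of $\sqrt2$ and one of the two conditions on the cross-Hessian.
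\end{abstract}

\begin{IEEEkeywords}
Gradient methods, cyclical learning rate, co-coercivity, linear convergence
\end{IEEEkeywords}

\section{Introduction}

Let $X\in\R^{n\times p}$ have full column rank, let $y\in\R^n$, and let $\ts$ minimize the least-squares loss
\[
f(\theta)=\tfrac12\|y-X\theta\|^2 .
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We study the gradient iterations
\begin{equation}\label{gd}
\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t).
\end{equation}
If the eigenvalues of $X^\top X$ range from $\mu$ to $L$, the constant rate $\eta_t=1/L$ may need on the order of $\kappa=L/\mu$ steps to halve the error. A rate above $2/L$ moves faster along the flat directions, but it amplifies the error along the sharpest ones.

Motivated by the experiments of Smith and Topin \cite{smith}, Oymak \cite{oymak} proved that taking such a step periodically reduces the dependence on $\kappa$ to $\log\kappa$ when the spectrum forms two narrow clusters. His main result is global, holds beyond quadratics, and lets the two clusters interact. Related schedules appear in solvers for stiff differential equations \cite{gear,eriksson}. Agarwal et al.\ \cite{agarwal} study Chebyshev schedules on quadratics. Goujaud et al.\ \cite{goujaud} combine cyclical rates with momentum, with local guarantees outside the quadratic case. Kelner et al.\ \cite{kelner} treat any number of scales, provided that they do not interact. Davis et al.\ \cite{davis} show that, near a degenerate minimizer, short steps approach a ``ravine'' from which a long step is productive. Grimmer \cite{grimmer} and Altschuler and Parrilo \cite{silver} justify long steps for general smooth convex and strongly convex problems by summing inequalities over many iterations. To our knowledge, the original proof in \cite{oymak} has remained the only proof of its nonlinear theorem.

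This letter replaces that proof with a shorter one, which covers linear regression as a special case. The schedule is unchanged.

\begin{definition}[Cyclical learning rate \cite{oymak}]\label{def clr}
For an integer period $T>1$ and rates $\eta_+,\eta_->0$, let
\[
\eta_t=\begin{cases}\eta_-&\text{if $T$ divides $t+1$,}\\ \eta_+&\text{otherwise.}\end{cases}
\]
\end{definition}

Thus a period consists of $T-1$ \emph{small steps} with rate $\eta_+$, followed by one \emph{large step} with rate $\eta_-$.

\begin{theorem}[Linear regression \cite{oymak}]\label{thm lin}
Let $L=\lambda_1\ge\dots\ge\lambda_p=\mu>0$ be the eigenvalues of $X^\top X$. For some $1\le r<p$, put $\kp=L/\lambda_r$ and $\km=\lambda_{r+1}/\mu$. Use Definition~\ref{def clr} with $\eta_+=1/L$, $\eta_-=1/(\km\mu)$ and
\[
T\ge\kp\log\Big(\frac{2\kappa}{2\km-1}\Big)+1 .
\]
Then, for every multiple $t$ of $T$,
\begin{equation}\label{lin rate}
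\|\theta_t-\ts\|\le\Big(1-\frac1{2\km}\Big)^{t/T}\|\theta_0-\ts\| .
\end{equation}
For $0<\delta<1$, the right-hand side is at most $\delta\|\theta_0-\ts\|$ once $t\ge2T\km\log(1/\delta)$.
\end{theorem}

\noindent\textbf{Interpretation.} With the shortest admissible period, relative error $\delta$ costs $O(\kp\km\log(2\kappa)\log(2/\delta))$ iterations. This linear case is easy to check by diagonalizing $X^\top X$. The difficulty lies in the nonlinear case, where the Hessians along the trajectory need not share their eigenvectors.

\section{Extension to Nonlinear Problems}

We use the function class of \cite{oymak}. Let $P$ be the orthogonal projection onto a subspace $\mathcal S\subseteq\R^p$, and let $Q=I-P$.

\begin{definition}[Bimodal Hessian \cite{oymak}]\label{def bim}
Fix $L\ge\mu>0$, $\kp,\km\ge1$ and $\eps\ge0$. A smooth function $f:\R^p\to\R$ has a bimodal Hessian if, at every $\theta$, the matrix $H=\nabla^2f(\theta)$ obeys
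\begin{equation}\label{bim}
\begin{aligned}
&\mu I\preceq H\preceq LI, &\qquad& PHP\succeq(L/\kp)P,\\
&QHQ\preceq\km\mu\,Q, && \|PHQ\|\le\eps .
\end{aligned}
\end{equation}
\end{definition}

\begin{theorem}[Nonlinear problems]\label{thm main}
Suppose $f$ has a bimodal Hessian and minimizer $\ts$. Run \eqref{gd} with the schedule of Definition~\ref{def clr}, where $\eta_+=1/L$ and $\eta_-=1/(\km\mu)$. Put
\[
\gamma=\frac{Le^{-(T-1)/\kp}+(T-1)\eps}{\km\mu},\quad
\rho=\max\Big\{1-\frac1{2\km},\,\gamma\Big\}.
\]
Then, for every multiple $t$ of $T$,
\begin{equation}\label{rate}
\|\theta_t-\ts\|\le\rho^{\,t/T}\|\theta_0-\ts\| .
\end{equation}
Moreover, $\rho\le1-\frac1{4\km}$ whenever
\begin{equation}\label{hyp}
T\ge2\kp\log\Big(\frac{2L}{\km\mu}\Big)+1
\quad\text{and}\quad
4\eps\le\frac{\km\mu}{T}.
\end{equation}
\end{theorem}

\noindent\textbf{Interpretation.} Theorem 2 of \cite{oymak} assumes \eqref{hyp} together with $4\eps\le\mu$, and it bounds the error by $\sqrt2\,(1-\frac1{4\km})^{t/T}\|\theta_0-\ts\|$. It is therefore contained in Theorem~\ref{thm main}, which needs neither the condition $4\eps\le\mu$ nor the factor $\sqrt2$.

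\vspace{3pt}
\noindent\textbf{Why the proof is simpler.} The argument in \cite{oymak} follows the projections of the error onto $\mathcal S$ and $\mathcal S^\perp$. Each feeds into the other, which leads to four coupled inequalities, one for each subspace and step size. One shows that the larger of the two norms does not grow during the small steps, unrolls a recursion, bounds each norm after the large step, and converts back to the Euclidean norm.

We never split the error. The textbook estimate for a gradient step remains valid for the large step up to one extra term, which involves only $P\nabla f$. This is true whatever the size of the cross-Hessian. So there is just one quantity to follow, and $\eps$ is used in just one inequality.

The ingredients are known. Inequality \eqref{coco} below consists of strong convexity and co-coercivity \cite{nesterov}, the latter also in the blockwise form familiar from coordinate descent \cite{coordinate}. Averaged Hessians and a recursion of the form \eqref{rec} are used in \cite{oymak} for the error. Our contribution is to run the recursion on the gradient and to measure it against the progress made by the small steps.

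\section{Proofs}

\subsection{Proof of Theorem \ref{thm lin}}

\begin{proof}
Apply Theorem~\ref{thm main}, proved next, with $\mathcal S$ spanned by the top $r$ eigenvectors of $X^\top X$ and $\eps=0$. The choice of $T$ gives $\gamma\le\frac{\kappa}{\km}\cdot\frac{2\km-1}{2\kappa}=1-\frac1{2\km}$, so \eqref{rate} is \eqref{lin rate}. The last claim follows from $1-x\le e^{-x}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

\begin{proof}
Write $\ell=\km\mu$, $w_t=\theta_t-\ts$ and $g_t=\nabla f(\theta_t)$. For any $u,v\in\R^p$,
\begin{equation}\label{avg}
\nabla f(u)-\nabla f(v)=H(u-v),
\end{equation}
where $H$ is the average of $\nabla^2f$ over the segment $[u,v]$. Averaging preserves \eqref{bim}.

\vspace{3pt}
\noindent\textbf{The distance.} Taking $(u,v)=(\theta_t,\ts)$ gives $g_t=Hw_t$, and hence $\langle w_t,g_t\rangle=\|H^{1/2}w_t\|^2$. Since $\mu I\preceq H\preceq LI$ and $\|QH^{1/2}\|^2=\|QHQ\|\le\ell$,
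\begin{equation}\label{coco}
\langle w_t,g_t\rangle\ge\max\Big\{\mu\|w_t\|^2,\ \frac{\|g_t\|^2}{L},\ \frac{\|Qg_t\|^2}{\ell}\Big\}.
\end{equation}
Expand $\|w_{t+1}\|^2=\|w_t\|^2-2\eta_t\langle w_t,g_t\rangle+\eta_t^2\|g_t\|^2$. Bound $2\langle w_t,g_t\rangle$ from below by twice the middle term of \eqref{coco} for a small step, and by the sum of the other two terms for the large step. This yields
\begin{align}
\|w_{t+1}\|^2&\le\|w_t\|^2-\|g_t\|^2/L^2\qquad(0\le t<T-1),\label{small}\\
\|w_T\|^2&\le(1-1/\km)\|w_{T-1}\|^2+\|Pg_{T-1}\|^2/\ell^2.\label{large}
\end{align}
Let $D=(\|w_0\|^2-\|w_{T-1}\|^2)^{1/2}$ measure the progress of the small steps. Summing \eqref{small} shows that $\|g_t\|\le LD$ for all $t<T-1$.

\vspace{3pt}
\noindent\textbf{The gradient.} For $t<T-1$, taking $(u,v)=(\theta_{t+1},\theta_t)$ in \eqref{avg} gives $g_{t+1}=g_t-Hg_t/L$, with a new $H$. Thus
\[
Pg_{t+1}=(P-PHP/L)\,Pg_t-PHQ\,g_t/L .
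\]
By \eqref{bim}, $0\preceq P-PHP/L\preceq(1-1/\kp)P$, so
\begin{equation}\label{rec}
\|Pg_{t+1}\|\le(1-1/\kp)\|Pg_t\|+\eps D .
\end{equation}
Starting from $\|Pg_0\|\le LD$, we obtain
\[
\|Pg_{T-1}\|\le e^{-(T-1)/\kp}LD+(T-1)\eps D=\gamma\ell D .
\]

\noindent\textbf{One period.} Insert this into \eqref{large}. Both $1-1/\km$ and $\gamma^2$ are at most $\rho^2$, so
\[
\|w_T\|^2\le\rho^2\big(\|w_{T-1}\|^2+D^2\big)=\rho^2\|w_0\|^2 .
\]
Repeating this in each period proves \eqref{rate}. Finally, \eqref{hyp} gives $e^{-(T-1)/\kp}\le e^{-(T-1)/(2\kp)}\le\ell/(2L)$ and $(T-1)\eps\le\ell/4$. Hence $\gamma\le\frac34$ and $\rho\le1-\frac1{4\km}$.
\end{proof}

\section{Conclusions}

This letter derived both super-convergence theorems of \cite{oymak} from the standard distance estimate for gradient descent and one recursion for the projected gradient. The proof shows that, under \eqref{hyp}, every period shrinks the Euclidean distance to the minimizer. It also partly answers the question in \cite{oymak} of how far the cross-Hessian conditions can be weakened, since $\eps$ only has to be small compared with $\km\mu/T$ and may exceed $\mu$. We have not determined whether the remaining condition on $\eps$ can be dropped. Another natural question is whether the same accounting extends the multiscale schedules of \cite{kelner} to scales that interact.

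\begin{thebibliography}{12}

\bibitem{smith}
L.~N. Smith and N.~Topin, ``Super-convergence: Very fast training of neural networks using large learning rates,'' arXiv:1708.07120, 2017.

\bibitem{oymak}
S.~Oymak, ``Provable super-convergence with a large cyclical learning rate,'' \emph{IEEE Signal Process. Lett.}, vol.~28, 2021, arXiv:2102.10734.

\bibitem{gear}
C.~W. Gear and I.~G. Kevrekidis, ``Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum,'' \emph{SIAM J. Sci. Comput.}, vol.~24, no.~4, pp. 1091--1106, 2003.

\bibitem{eriksson}
K.~Eriksson, C.~Johnson, and A.~Logg, ``Explicit time-stepping for stiff ODEs,'' \emph{SIAM J. Sci. Comput.}, vol.~25, no.~4, pp. 1142--1157, 2003.

\bibitem{agarwal}
N.~Agarwal, S.~Goel, and C.~Zhang, ``Acceleration via fractal learning rate schedules,'' arXiv:2103.01338, 2021.

\bibitem{goujaud}
B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa, ``Super-acceleration with cyclical step-sizes,'' in \emph{Proc. AISTATS}, PMLR 151, 2022, pp. 3028--3065.

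\bibitem{kelner}
J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan, ``Big-step-little-step: Efficient gradient methods for objectives with multiple scales,'' arXiv:2111.03137, 2021.

\bibitem{davis}
D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.

\bibitem{grimmer}
B.~Grimmer, ``Provably faster gradient descent via long steps,'' arXiv:2307.06324, 2023.

\bibitem{silver}
J.~M. Altschuler and P.~A. Parrilo, ``Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule,'' arXiv:2309.07879, 2023.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{coordinate}
Y.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' \emph{SIAM J. Optim.}, vol.~22, no.~2, pp. 341--362, 2012.

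\end{thebibliography}

\end{document}
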